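\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite,enumitem}
\usepackage[boxed,vlined,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\MO}{\mathscr{M}_\lambda}
\newcommand{\F}{\mathcal{F}_\beta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DE}{\triangleq}
\newcommand{\wh}{\widehat}

\begin{document}
\title{On Unlimited Sampling with a Causal Prefilter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unlimited sampling theorem of Bhandari, Krahmer and Raskar recovers signals of arbitrary amplitude from modulo samples taken at a fixed rate. Its architecture begins with an ideal low-pass filter, which is not causal. We determine how much dynamic range remains when this filter is replaced by the best causal one. Our prefilters are time-invariant, have gain at most one, and act on the band $[-\pi,\pi]$ as a delay, up to a fixed tolerance. Let $\rho$ be the ratio of the input amplitude bound to the folding threshold. For arbitrary bounded inputs and a fixed sampling period $T<1/3$, we prove that the least delay at which exact modulo samples determine the unfolded samples, up to a constant, is
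$(1+o(1))\,T\log\rho/(1+\cos\pi T)$ as $\rho\to\infty$.
For $1/3\le T<1$ and large $\rho$, no delay suffices. For bounded inputs of finite energy and bounded noise, we find the sharp asymptotic delay at every $T<1$, when the converter resolves a fixed fraction $r\in(T,1)$ of the bits of each sample. We do so both for recovering the samples and for recovering the filtered waveform. Finally, at the sampling rates of the original theorem, recovery by finite differences asymptotically needs more than twice the optimal delay for exact samples, whichever prefilter of our class is used.
\end{abstract}

\section{Introduction}

A modulo analog-to-digital converter (ADC) folds its input into $[-\lambda,\lambda)$ instead of clipping it. Bhandari, Krahmer and Raskar \cite{BKR17} proved that the folds can be undone for a bounded signal of bandwidth $\pi$ whenever the sampling period satisfies $T\le 1/(2\pi e)$. Since the amplitude does not appear in this condition, a single circuit serves all amplitudes. Later work lowered the sampling rate \cite{RO19,Yan25}, allowed noise and quantization \cite{BKR21,Ord18,Yan25}, and showed that stability for finite-energy signals fails on uniform grids but is restored by an energy bound \cite{RS26}. These recovery guarantees take the signal that enters the folding stage as given. Here we study the component that produces it.

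\subsection{Unlimited Sampling and an Unrealizable Component}

In the architecture of \cite[Sec.~II]{BKR17}, the input $f$ is not assumed to be bandlimited. It is first convolved with a bandlimited kernel $\phi$, and the theorem is applied to $g=f*\phi$. Such a kernel cannot vanish on a half-line, so no finite delay makes it causal. Every causal substitute lets through some of the input at almost every frequency \cite{PW34}.

This leakage grows with the input, while the threshold $\lambda$ stays fixed. The prefilter therefore limits the dynamic range. It is less clear where the limit lies, because the designer may distribute the attenuation freely over frequency, and the decoder may exploit the resulting spectrum in any way. We ask for the optimum over both choices, with the delay of the prefilter as the cost.

\subsection{An Answer via Logarithmic Integrals}

The answer comes from comparing two averages of the attenuation $\log(1/|\wh\phi|)$. An unweighted average, taken after aliasing, bounds the dynamic range. A weighted average is bounded by the delay. Attenuation is cheapest at the odd multiples of half the sampling frequency, and this determines the sharp constant.

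The closest earlier work is that of Ordentlich et al.\ \cite{Ord18} and of Romanov and Ordentlich \cite{RO19}. They unfold by linear prediction, and \cite{Ord18} relates the performance to the Kolmogorov--Szeg\H{o} integral of a given Gaussian spectrum. Our decoder is theirs, with a predictor designed for worst-case inputs. Our counting argument is in the tradition of metric entropy \cite{KT59}; a related lattice argument for exactly bandlimited signals appears in \cite{RS26}. The link between attenuation and delay is a form of Bode's gain--phase relation \cite{Bode45}. For inputs that do not decay we use P\'olya's method of integer Hankel determinants \cite{Polya28} and conjugate roots of unity; the identifiability of periodic bandlimited signals was studied in \cite{Zhang24}. Non-bandlimited signals have also been unfolded under smoothness assumptions \cite{FT21}. We know of no earlier result that optimizes the dynamic range over causal prefilters.

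\vspace{4pt}
\noindent This paper makes three contributions, in the model of Section~\ref{sec:model}.
\begin{enumerate}[leftmargin=15pt,label=$\arabic*)$,itemsep=3pt]
\item For exact samples of bounded inputs, we prove a lower bound on the delay that holds for every prefilter and decoder. We construct prefilters that attain it asymptotically when $T<1/3$ (Theorem~\ref{thm:exact}).
\item For noisy samples of bounded finite-energy inputs, we determine the asymptotic trade-off between delay, sampling rate and bit depth, with the bit depth proportional to the total resolution (Theorem~\ref{thm:noisy}).
\item We prove a larger lower bound for the finite difference method of \cite{BKR17} (Proposition~\ref{prp:fd}).
\end{enumerate}

\section{Causal Prefilters and Modulo Samples}
\label{sec:model}

We write $\wh\phi(\omega)=\int\phi(t)e^{-\jmath\omega t}dt$ and use natural logarithms. Fix a sampling period $T\in(0,1)$ and a tolerance $\delta\in(0,1)$. A \emph{prefilter of delay $\tau$} is a real function $\phi\in L_1(\R)$ such that
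\begin{equation}
\label{pre}
\phi(t)=0\ \ (t<0),\qquad |\wh\phi(\omega)|\le1\ \ (\omega\in\R),\qquad
|\wh\phi(\omega)-e^{-\jmath\omega\tau}|\le\delta\ \ (|\omega|\le\pi).
\end{equation}
Any other fixed bound on the gain reduces to this case by rescaling $\phi$ and increasing $\delta$.

Let $\F$ be the set of real measurable inputs with $\|f\|_\infty\le\beta$. For $f\in\F$ put
\[
g=f*\phi,\qquad \gamma_k=g(kT),\qquad \rho\DE\beta/\lambda .
\]
The modulo samples are $\MO(\gamma_k)$, $k\in\Z$, where $\MO(x)$ is the representative of $x$ modulo $2\lambda$ in $[-\lambda,\lambda)$. We say that $\phi$ \emph{supports the dynamic range $\rho$} if any two inputs in $\F$ with the same modulo samples have sequences $\gamma$ that differ by a constant.

In the noisy problem the input lies in $\F\cap L_2$. Then $g$ is uniformly continuous and square integrable, so it tends to zero at infinity. The data are
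\[
y_k=\MO(\gamma_k)+\eta_k,\qquad |\eta_k|\le\eta,\qquad 0<\eta\le\lambda/2,
\]
which includes quantization. We set
\[
B\DE\log(\beta/\eta),\qquad b\DE\log(\lambda/\eta),\qquad r\DE b/B .
\]
Thus $\log\rho=B-b$, and $r$ is the fraction of the total resolution $B$ that the converter records. We consider two tasks, each to be solved for every input and every noise sequence, up to an additive constant. \emph{Sample recovery} asks for all $\gamma_k$ with error at most $\eta$. \emph{Waveform recovery} asks for $g(t)$ at all $t\in\R$ with error at most $A\eta$, where $A\ge1$ is fixed.

Below, $C$ denotes constants that may depend on $T$, $\delta$ and other fixed parameters, but not on $\phi,\tau,\lambda,\beta$ or $\eta$.

Let $u\DE-\log|\wh\phi|$ be the attenuation. On a grid of step $h$, what matters is the smallest attenuation among the aliases of a frequency. We therefore define the even functions
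\[
u_{M,h}(\theta)\DE\min_{|m|\le M}u\Big(\frac{\theta+2\pi m}{h}\Big),\qquad u_M\DE u_{M,T},\qquad |\theta|\le\pi .
\]
The first lemma says that the attenuation must make up for the resolution that the converter lacks.

\begin{lemma}
\label{lem:count}
Let $\phi\in L_1$ be real, $0<h\le T$, $A'\ge1$, and let $M\ge0$ be an integer. Suppose that any two inputs in $\F\cap L_2$ whose modulo samples differ by at most $2\eta$ at every index satisfy $|g_1(kh)-g_2(kh)|\le A'\eta$ for all $k$. Then
\begin{equation}
\label{count}
\frac1\pi\int_0^\pi\min\{u_{M,h},B\}\,d\theta\ \ge\ B-\frac hT\,b-C(A',M).
\end{equation}
\end{lemma}

Two inputs as in the lemma can produce the same data. Since both outputs vanish at infinity, sample recovery implies the hypothesis with $h=T$ and $A'=4$. Waveform recovery implies it for every $h\le T$ with $A'=4A$. A compactness argument then covers exact samples.

\begin{proposition}
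\label{prp:szego}
Let $\phi\in L_1$ be real. If $\phi$ supports the dynamic range $\rho$, or permits sample recovery at some noise level $\eta>0$, then for every $M\ge0$,
\begin{equation}
\label{szego}
\log\rho\le\frac1\pi\int_0^\pi u_M\,d\theta+C(M).
\end{equation}
\end{proposition}

Both proofs are in the appendix. For a nonzero causal $\phi\in L_1$, the function $u$ is locally integrable \cite[Ch.~II]{Garnett}. Hence no such filter supports every dynamic range.

\section{A Necessary Condition and a Sharp Delay Law}

Two questions remain.
\begin{enumerate}[leftmargin=30pt,label=Q$\arabic*$:,itemsep=3pt]
\item \emph{How much delay does the attenuation in \eqref{count} and \eqref{szego} cost?}
\item \emph{Is there a prefilter with no more delay than this for which recovery is possible?}
\end{enumerate}

\subsection{A Necessary Condition on the Delay}
\label{sec:lower}

Condition \eqref{pre} controls the phase of $\wh\phi$ but not its derivative. We therefore need an averaged form of the gain--phase relation, which is proved in the appendix.

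\begin{lemma}
\label{lem:bode}
For every prefilter of delay $\tau$ and every $\sigma\in(0,1]$,
\begin{equation}
\label{bode}
\frac1\pi\int_{|\xi|>\pi}\frac{u(\xi)}{(|\xi-\pi|+\sigma)^2}\,d\xi\le\tau+\frac{C(\delta)}\sigma .
\end{equation}
\end{lemma}

To compare \eqref{bode} with \eqref{szego}, take $\sigma=1/M$ and substitute $\xi=(\pm\theta+2\pi m)/T$, where $\pi T<\theta<\pi$ and $|m|\le M$. Since $u\ge0$, we may discard all other frequencies. This gives
\[
\frac T\pi\int_{\pi T}^\pi u_MW_M\,d\theta\le\tau+CM,\qquad
W_M(\theta)\DE\sum_\pm\sum_{|m|\le M}\Big(|\pm\theta+2\pi m-\pi T|+\frac TM\Big)^{-2}.
\]
By the identity $\sum_m(x+2\pi m)^{-2}=1/(4\sin^2(x/2))$, the continuous functions $W_M$ increase on $[\pi T,\pi]$ to
\begin{equation}
\label{W}
W(\theta)\DE\frac1{4\sin^2\frac{\theta-\pi T}2}+\frac1{4\sin^2\frac{\theta+\pi T}2}
=-\frac{d}{d\theta}\,\frac{\sin\theta}{\cos\pi T-\cos\theta},
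\end{equation}
with $W(\pi T)=\infty$. Let $V\ge0$ be a fixed continuous function with $V\le W$ on $[\pi T,\pi]$, and let $\epsilon\in(0,1)$. By compactness, $W_M\ge(1-\epsilon)V$ for some $M$. For this $M$, every prefilter satisfies
\begin{equation}
\label{folded}
\frac\tau T\ \ge\ \frac{1-\epsilon}\pi\int_{\pi T}^\pi u_MV\,d\theta-C .
\end{equation}

The function $W$ is convex on $(\pi T,2\pi-\pi T)$ and symmetric about $\pi$. It therefore decreases on $(\pi T,\pi]$ to $W(\pi)=1/(1+\cos\pi T)$. Also, $u\le\log\frac1{1-\delta}$ on the passband, so the interval $[0,\pi T]$ contributes at most $C$ to \eqref{szego}. Taking $V\equiv W(\pi)$, we find that under either hypothesis of Proposition~\ref{prp:szego},
\begin{equation}
\label{low0}
\frac\tau T\ge(1-\epsilon)\frac{\log\rho}{1+\cos\pi T}-C .
\end{equation}

With noise, attenuation beyond $B$ does not count in \eqref{count}, so it must be spread over a wider band. We use an elementary rearrangement inequality. Let $V\ge0$ be bounded and nonincreasing on $[x_1,x_2]$, let $x_0\in[x_1,x_2]$, and let $0\le\tilde u\le B$. Then
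\begin{equation}
\label{bath}
\int_{x_1}^{x_2}\tilde u\ge B(x_2-x_0)-C
\quad\Longrightarrow\quad
\int_{x_1}^{x_2}\tilde uV\ge B\int_{x_0}^{x_2}V-CV(x_0),
\end{equation}
because $(\tilde u-B\mathbf 1_{[x_0,x_2]})(V-V(x_0))\ge0$. Now fix $r\in(T,1)$ and define
\begin{equation}
\label{D}
D_1(r)\DE\frac{\sin\pi r}{\pi(\cos\pi T-\cos\pi r)},\qquad
D_2(r)\DE\frac{2r}{\pi^2(r^2-T^2)} .
\end{equation}

For sample recovery, put $\tilde u=\min\{u_M,B\}$. Lemma~\ref{lem:count} with $h=T$ gives $\int_{\pi T}^\pi\tilde u\ge B(\pi-\pi r)-C$. Apply \eqref{folded} and \eqref{bath} with $V=\min\{W,W(\pi r)\}$ and $x_0=\pi r$. Since $\int_{\pi r}^\pi W=\pi D_1(r)$ by \eqref{W}, we obtain
\begin{equation}
\label{low1}
\tau/T\ge(1-\epsilon)D_1(r)B-C .
\end{equation}

For waveform recovery, put $\tilde u=\min\{u,B\}$ and $x_0=\pi r/T$. Lemma~\ref{lem:count} with $M=0$ and a fixed $h\le T$ gives $\int_\pi^{\pi/h}\tilde u\ge B(\pi/h-x_0)-C$. As $u$ is even, \eqref{bode} and \eqref{bath} yield
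\[
\tau\ge\frac B\pi\int_{x_0}^{\pi/h}\Big(\frac1{(\xi-\pi+\sigma)^2}+\frac1{(\xi+\pi+\sigma)^2}\Big)d\xi-C .
\]
As $h,\sigma\to0$, the integral tends to $2x_0/(x_0^2-\pi^2)=\pi TD_2(r)$. Fixing $h$ and $\sigma$ small enough, we conclude that
\begin{equation}
\label{low2}
\tau/T\ge(1-\epsilon)D_2(r)B-C .
\end{equation}

\subsection{A Matching Sufficiency Condition}
\label{sec:upper}

The next lemma is a converse of Lemma~\ref{lem:bode}. It also gives the $L_1$ estimates that worst-case inputs require. The construction, a minimum-phase filter followed by a phase equalizer, is in the appendix.

\begin{lemma}
\label{lem:synth}
Let $v\ge0$ be even and smooth, bounded together with each derivative, and zero on a neighborhood of $[-\pi,\pi]$. Fix
\[
D>D(v)\DE\frac1\pi\int_\R\frac{v(\xi)}{(\xi-\pi)^2}\,d\xi .
\]
For all large $B$ there is a prefilter $\phi$ of delay $DB$, with passband error $O(1/B)$ in \eqref{pre}, that has the following property. If $G\in C^1(\R)$ is bounded with bounded derivative, then $G\wh\phi$ is the Fourier transform of a function $\phi_G$ with
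\begin{equation}
\label{L1}
\|\phi_G\|_1\le CB\,\sup_{\omega}\big(|G(\omega)|+|G'(\omega)|\big)e^{-Bv(\omega)} .
\end{equation}
Here $C$ depends only on $v$ and $D$.
\end{lemma}

Fix $r\in(T,1)$ and a small $\kappa>0$ with $r-4\kappa>T$. Choose a smooth, even, $2\pi$-periodic function $q$ with $0\le q\le1$ such that
\[
q(\theta)=0\ \text{ for }|\theta|\le\pi(r-4\kappa),\qquad
q(\theta)=1\ \text{ for }\pi(r-3\kappa)\le|\theta|\le\pi .
\]
We apply Lemma~\ref{lem:synth} to one of the two profiles
\[
v_1(\omega)=q(\omega T),\qquad
v_2(\omega)=(1+\kappa)\,q\big(\min\{|\omega|T,\pi\}\big).
\]
Both are smooth and at least $q(\omega T)$. The integrals evaluated in Section~\ref{sec:lower} give
\begin{equation}
\label{cost}
D(v_1)\le TD_1(r-4\kappa),\qquad D(v_2)\le(1+\kappa)TD_2(r-4\kappa).
\end{equation}

Next we build a predictor. The mean $\bar q$ of $q$ is at least $1-r+3\kappa$. A Fourier partial sum within $\kappa$ of $q-\bar q$ gives a real polynomial $Q$ with $Q(0)=0$ and
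\[
\operatorname{Re}Q(e^{-\jmath\theta})\le q(\theta)-1+r-2\kappa .
\]
Write $e^{BQ(z)}=\sum_{j\ge0}p_jz^j$, so that $p_0=1$. Cauchy's estimate on $|z|=2$ gives $|p_j|\le2^{-j}e^{CB}$. Hence there is $K\le CB$ with $\sum_{j>K}(1+j)|p_j|\le e^{-B}$. Let $p=(p_0,\dots,p_K)$ and $P(z)=\sum_{j\le K}p_jz^j$. At $z=e^{-\jmath\theta}$ we then have
\[
|P(z)|+|P'(z)|\le CB\,e^{B(q(\theta)-1+r-2\kappa)} .
\]
Bounding each coefficient by $\max_{|z|=1}|P|$, and applying \eqref{L1} to $G(\omega)=P(e^{-\jmath\omega T})$, we get
\[
\|p\|_1\le CB^2e^{(r-2\kappa)B},\qquad
\Big\|\sum\nolimits_{j\le K}p_j\phi(\cdot-jT)\Big\|_1\le CB^2e^{(r-1-2\kappa)B}.
\]
Recall that $\eta=\lambda e^{-rB}$ and $\beta=\lambda e^{(1-r)B}$. For large $B$, every $f\in\F$ and every admissible noise sequence, the unfolded noisy samples $s_k\DE\gamma_k+\eta_k$ therefore satisfy
\begin{equation}
\label{pred}
\|p*s\|_\infty\le\lambda e^{-\kappa B}<\lambda .
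\end{equation}

\begin{algorithm}[t]
\KwData{Noisy modulo samples $y_k$, the predictor $p$, and a starting index $k_0$.}
\KwResult{The unfolded samples $\tilde s_k$.}
\begin{enumerate}[leftmargin=*,label=$\arabic*)$]
\item Set $\tilde s_k=y_k$ for $k<k_0$.
\item For $k=k_0,k_0+1,\dots$, compute $\mu_k=-\sum_{j=1}^Kp_j\tilde s_{k-j}$ and set $\tilde s_k=\mu_k+\MO(y_k-\mu_k)$.
\end{enumerate}
\caption{Unfolding by Prediction (after \cite{Ord18,RO19})}
\label{alg}
\end{algorithm}

Suppose that no sample before $k_0$ is folded. Since $y_k\equiv s_k$ modulo $2\lambda$, induction and \eqref{pred} show that Algorithm~\ref{alg} returns $\tilde s=s$. For an input switched on at time zero, one can take $k_0=0$. For any input in $\F\cap L_2$, every sufficiently negative $k_0$ works, so the limit $k_0\to-\infty$ defines a decoder without side information. This achieves sample recovery.

For waveform recovery we use $v_2$. Let $r_1=(1+r)/2$. Take a smooth even cutoff that equals one on $|\omega|\le\pi r/T$ and vanishes for $|\omega|\ge\pi r_1/T$, and use it to split $g=g_{\rm lo}+g_{\rm hi}$. By \eqref{L1}, for large $B$,
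\[
\|g_{\rm hi}\|_\infty\le CB\beta e^{-(1+\kappa)B}\le\eta .
\]
Let $\vartheta$ be a real Schwartz function whose transform is supported in $(-\pi,\pi)$ and equals one on $[-\pi r_1,\pi r_1]$. The sampling theorem gives $g_{\rm lo}(t)=\sum_kg_{\rm lo}(kT)\vartheta(t/T-k)$. Since $|s_k-g_{\rm lo}(kT)|\le2\eta$,
\[
\Big|g(t)-\sum\nolimits_ks_k\vartheta(t/T-k)\Big|\le A_0(r)\eta,\qquad
A_0(r)\DE1+2\sup_x\sum\nolimits_k|\vartheta(x-k)| .
\]

An input that is merely bounded may be folded arbitrarily far in the past, so prediction alone does not give uniqueness. The remaining ambiguities turn out to be periodic, and narrow notches remove them without changing the delay. This is proved in the appendix.

\begin{proposition}
\label{prp:notch}
Let $T<1/3$, and let $\phi$ be the prefilter built from $v_1$. For large $B$ there is a real summable sequence $(\nu_j)_{j\ge0}$ such that $\sum_j\nu_j\phi(\cdot-jT)$ is a prefilter of the same delay that supports the dynamic range $\rho=e^{(1-r)B}$.
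\end{proposition}

The restriction on $T$ is necessary. If $T\ge1/3$, the frequency $\pi/(3T)$ lies in the passband. A sinusoid $f$ of amplitude at most $2\lambda/(\sqrt3(1-\delta))$ then produces the periodic samples $\lambda(0,1,1,0,-1,-1,\dots)$, and $f$ and $-f$ have the same modulo samples. We can now state the main results.

\begin{theorem}[Delay Law for Exact Samples]
\label{thm:exact}
Fix $T,\delta,\epsilon\in(0,1)$ and put
\[
\tau_\star(\rho)\DE\frac{T\log\rho}{1+\cos\pi T}.
\]
For all sufficiently large $\rho$, the following hold for prefilters satisfying \eqref{pre}.
\begin{enumerate}[leftmargin=20pt,label=\rm(\alph*)]
\item No prefilter of delay at most $(1-\epsilon)\tau_\star(\rho)$ supports the dynamic range $\rho$. Nor does such a prefilter permit sample recovery of finite-energy inputs at any noise level $\eta>0$, however small.
\item If $T<1/3$, some prefilter of delay at most $(1+\epsilon)\tau_\star(\rho)$ supports the dynamic range $\rho$.
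\item If $T\ge1/3$, no prefilter of any delay supports the dynamic range $\rho$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Delay Law for Noisy Samples]
\label{thm:noisy}
Fix $\delta\in(0,1)$, $0<T<r<1$ and $A\ge A_0(r)$. Consider inputs in $\F\cap L_2$, and let $B=\log(\beta/\eta)\to\infty$ with $\log(\lambda/\eta)=rB$. The infimum of the delay, over all prefilters satisfying \eqref{pre} and all decoders, is
\begin{align*}
(1+o(1))\,\frac{TB}{\pi}\cdot\frac{\sin\pi r}{\cos\pi T-\cos\pi r}&\qquad\text{for sample recovery,}\\
(1+o(1))\,\frac{2TB}{\pi^2}\cdot\frac{r}{r^2-T^2}&\qquad\text{for waveform recovery with error }A\eta .
\end{align*}
\end{theorem}

\noindent\emph{Proof of both theorems.} The lower bounds are \eqref{low0}, \eqref{low1} and \eqref{low2}, in which $\epsilon$ is arbitrary. The upper bounds in Theorem~\ref{thm:noisy} follow from the construction above and \eqref{cost}, by taking $\kappa$ small and $D$ close to $D(v_i)$. For Theorem~\ref{thm:exact}(b), apply Proposition~\ref{prp:notch} with $B=\log\rho/(1-r)$ and a fixed $r$ close to one, using
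\[
\lim_{r\to1}\frac{D_1(r)}{1-r}=\frac1{1+\cos\pi T}.
\]
Part (c) is the example of period six. \qed

\vspace{4pt}
Three remarks help to interpret these results. First, in terms of the data rate $R=b/T$, the delay for waveform recovery is asymptotic to
\[
\frac2{\pi^2}\cdot\frac{B^2R}{R^2-B^2}.
\]
To leading order, it does not matter how the data rate is divided between sampling rate and bit depth.

Second, the proof of Lemma~\ref{lem:count} uses only that $|\MO|\le\lambda$ and that $\MO(x)=x$ for $|x|<\eta$. No other memoryless map with these two properties can improve on Theorem~\ref{thm:noisy}.

Third, for finite-energy inputs the condition $\eta>0$ in Theorem~\ref{thm:exact}(a) cannot be dropped. With exact samples, an ambiguity between such inputs is a finitely supported integer sequence $n$. A notch at a transcendental point $\zeta$ of the unit circle, as in the proof of Proposition~\ref{prp:notch}, forces $\sum_kn_k\zeta^{-k}=0$ and hence $n=0$. Part (a) shows that, below the stated delay, uniqueness of this kind survives no noise.

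\subsection{The Cost of Finite Differences}

The algorithm of \cite{BKR17} takes $\MO(\Delta^Ny)$ as the value of $\Delta^N\gamma$, where $(\Delta\gamma)_k=\gamma_{k+1}-\gamma_k$. It can therefore succeed only if $\|\Delta^N\gamma\|_\infty\le\lambda$. This forces attenuation at frequencies where it is expensive. The proof is in the appendix.

\begin{proposition}
\label{prp:fd}
Suppose that a prefilter of delay $\tau$ and an order $N\ge1$ give $\|\Delta^N\gamma\|_\infty\le\lambda$ for all $f\in\F\cap L_2$. Then
\[
\tau\ge1.14\,T\log\rho-C(T,\delta).
\]
\end{proposition}

For $T\le1/(2\pi e)$ we have $1+\cos\pi T>1.98$. For large $\rho$, finite differences thus need a delay of more than $2.25\,\tau_\star(\rho)$.

\subsection{Numerical Illustration}

We evaluate the leading constants at $T=1/(2\pi e)$, the period used in \cite{BKR17}. By Theorem~\ref{thm:exact}, each sampling period of delay buys $17.2$~dB of dynamic range with the best prefilter and decoder. With finite differences it buys less than $7.7$~dB. For noisy samples, the following table gives the limiting value of $\tau/(TB)$.
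\begin{center}
\begin{tabular}{lccccc}
\toprule
Recorded fraction $r$ & $1/8$ & $1/4$ & $1/2$ & $3/4$ & $r\to1$\\
\midrule
Sample recovery, $D_1(r)$ & 2.06 & 0.82 & 0.32 & 0.13 & 0\\
Waveform recovery, $D_2(r)$ & 2.08 & 0.86 & 0.41 & 0.27 & 0.20\\
\bottomrule
\end{tabular}
\end{center}
For waveform recovery, a converter that records a quarter of the bits needs about four times the delay of one that records almost all of them. These are asymptotic values; we have not estimated the lower-order terms.

\section{Conclusions}

With a causal, time-invariant prefilter of bounded gain, the dynamic range of the architecture in \cite{BKR17} is finite for bounded inputs. For $T<1/3$, its largest value is exponential in the delay $\tau$, with exponent asymptotic to $(1+\cos\pi T)\tau/T$. With noise, an asymptotically optimal prefilter attenuates down to the noise floor from the frequency $\pi r/T$ onwards. This frequency is set by the bit depth and the sampling rate.

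Several questions remain. Theorem~\ref{thm:exact}(b) is a uniqueness statement, and we have no efficient decoder for inputs that do not decay. We have not optimized over circuits of a given order, or over filters whose gain grows with $\rho$. The regime of fixed bit depth and $T\to0$ is also outside the scope of Theorem~\ref{thm:noisy}.

\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:count}}

We use two classical facts. For a real $n\times n'$ matrix $Y$, the volume of $Y[-1,1]^{n'}$ is $2^n$ times the sum of the absolute values of its $n\times n$ minors \cite{Shephard74}. By the Cauchy--Binet formula, this is at least $2^n\det(YY^\top)^{1/2}$. Also, the $n\times n$ Toeplitz matrix of a positive continuous symbol $w$ has determinant at least $\exp(\frac n{2\pi}\int_{-\pi}^\pi\log w)$ \cite{GS58}.

\emph{A family of inputs.} Let $L=4M+2$. Fix a real Schwartz function $\vartheta$ whose transform is supported in $(-\pi,\pi)$ and equals one on $[-\pi/2,\pi/2]$. Put $\Lambda=\sup_t\sum_j|\vartheta(t-j)|\ge1$. For finitely supported $x\in[-1,1]^\Z$, the input
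\[
f_x(t)=\frac\beta\Lambda\sum\nolimits_jx_j\vartheta(Lt/h-j)
\]
lies in $\F\cap L_2$. Its output is $g_x(t)=\frac\beta\Lambda\sum_jx_jc(Lt/h-j)$, where
\[
c(s)=\int\phi(t)\vartheta(s-Lt/h)\,dt,\qquad \wh c(\omega)=\wh\vartheta(\omega)\wh\phi(L\omega/h).
\]
By dominated convergence, there is an integer $J$ such that
\begin{equation}
\label{tail}
\frac\beta\Lambda\,\sup_s\sum_{j:\,|s-j|>J}|c(s-j)|<\eta .
\end{equation}
Let $Z_n\subset\R^n$ be the set of all vectors $(g_x(kh))_{k=1}^n+A'\eta\,x'$ with $x$ as above and $x'\in[-1,1]^n$.

\emph{Lower bound on the volume.} By Parseval's identity, the matrix $\big(\sum_jc(kL-j)c(k'L-j)\big)_{k,k'}$ is Toeplitz with symbol
\[
w(\theta)=\frac1L\sum_{m\in\Z}\Big|\wh c\Big(\frac{\theta+2\pi m}L\Big)\Big|^2\ge\frac1Le^{-2u_{M,h}(\theta)} .
\]
Apply the first fact with $x$ restricted to a finite set, and let that set increase to $\Z$. The Gram matrices converge to the Toeplitz matrix with symbol $\beta^2w/\Lambda^2+(A'\eta)^2$. The second fact gives
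\begin{equation}
\label{vol}
\operatorname{vol}(Z_n)^{1/n}\ge\frac{2A'\eta}{\Lambda A'\sqrt L}\,\exp\Big(\frac1\pi\int_0^\pi(B-u_{M,h})_+\,d\theta\Big).
\end{equation}

\emph{Upper bound on the volume.} Let $X_n$ be the set of those $x$ that are supported in $[-J,nL+J]$. By \eqref{tail}, restricting any $x$ to this interval changes $g_x(kh)$ by less than $\eta$ for $1\le k\le n$. Moreover, for $x\in X_n$ we have $|g_x(t)|<\eta$ whenever $Lt/h\notin[-2J,nL+2J]$.

Round the modulo samples of $g_x$, $x\in X_n$, to the nearest multiple of $2\eta$. Each rounded sample takes at most $\lambda/\eta+2\le3e^b$ values. It is zero outside a fixed set of $nh/T+O(1)$ indices, where the $O(1)$ term does not depend on $n$. The rounded sequences thus split $X_n$ into at most $(3e^b)^{nh/T+O(1)}$ classes.

By hypothesis, the vectors $(g_x(kh))_{k=1}^n$ of one class lie within $A'\eta$ of any one of them in the maximum norm. Hence $Z_n$ is covered by one cube of side $6A'\eta$ per class. Comparing with \eqref{vol} and letting $n\to\infty$, we obtain
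\[
\frac1\pi\int_0^\pi(B-u_{M,h})_+\,d\theta\le\frac hT\,b+\log(9\Lambda A'\sqrt L).
\]
This is \eqref{count}, since $(B-u)_+=B-\min\{u,B\}$. \qed

\subsection{Proof of Proposition~\ref{prp:szego}}

As $B-b=\log\rho$, it suffices to verify the hypothesis of Lemma~\ref{lem:count} with $h=T$ and $A'=4$ for one value of $\eta$. For sample recovery this was noted after the lemma.

Suppose that the hypothesis fails for every $\eta\in(0,\lambda/2]$. For each $\eta$ take a violating pair $f_1,f_2$ and put $f^\eta=(f_1-f_2)/2\in\F$. The samples of $f^\eta*\phi$ lie within $\eta$ of $\lambda n_k$ for an integer sequence $n$. One of these samples exceeds $2\eta$ in modulus, so $n\ne0$. They tend to zero, so $n$ has finite support. Translating by a multiple of $T$, we may assume that the first nonzero entry of $n$ is $n_0$.

Along a sequence $\eta\to0$, the inputs $f^\eta$ converge weak-$*$ to some $f\in\F$. Since $\phi\in L_1$, each sample converges. The samples of $f*\phi$ therefore lie in $\lambda\Z$, vanish for $k<0$, and do not vanish at $k=0$. Thus $f$ and $-f$ have the same modulo samples, while their samples differ by a nonconstant sequence. So $\phi$ does not support $\rho$. \qed

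\subsection{Proof of Lemma~\ref{lem:bode}}

By causality, $\wh\phi$ extends to a bounded analytic function in the lower half-plane that is continuous up to the real axis. Put $U(\omega,y)=-\log|\wh\phi(\omega-\jmath y)|$ and $\mathsf P_y(s)=y/(\pi(s^2+y^2))$. For a nonzero bounded analytic function, the logarithm of the modulus is at most the Poisson integral of its boundary values \cite[Ch.~II]{Garnett}. That is,
\begin{equation}
\label{jensen}
U(\cdot,y)\ge\mathsf P_y*u .
\end{equation}
Choose a smooth $\chi\ge0$ supported in $(\pi-\sigma,\pi)$ with $\int\chi=1$, $\|\chi'\|_1\le C/\sigma$ and $\|\chi''\|_1\le C/\sigma^2$.

The function $e^{\jmath z\tau}\wh\phi(z)$ is within $\delta<1$ of one on $[-\pi,\pi]$. For $z=\omega-\jmath y$ with $|\omega|\le\pi$ and $y\ge0$ small, it therefore has a continuous logarithm $\ell+\jmath\alpha$, analytic in the interior, with $|\alpha|<\pi/2$. There we have $U=\tau y-\ell$, and the Cauchy--Riemann equations give $\partial_y\ell=\partial_\omega\alpha$. Integrating by parts in $\omega$ yields $|\frac d{dy}\int\chi\ell\,d\omega|\le\frac\pi2\|\chi'\|_1$. Together with \eqref{jensen}, this shows that for small $y>0$,
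\begin{equation}
\label{pair}
\int_\R u\,\frac{\mathsf P_y*\chi-\chi}y\,d\xi\le\frac1y\int\chi\,\big(U(\cdot,y)-u\big)\,d\omega\le\tau+\frac C\sigma .
\end{equation}

Since $\mathsf P_y$ is even and has integral one,
\[
\frac{\|\mathsf P_y*\chi-\chi\|_1}y
\le\int_\R\frac{\|\chi(\cdot+s)+\chi(\cdot-s)-2\chi\|_1}{2\pi s^2}\,ds
\le\int_\R\frac{\min\{4,s^2\|\chi''\|_1\}}{2\pi s^2}\,ds\le\frac C\sigma .
\]
As $0\le u\le\log\frac1{1-\delta}$ on $[-\pi,\pi]$, this interval contributes at most $C/\sigma$ in modulus to the left side of \eqref{pair}. For $|\xi|>\pi$ we have $\chi(\xi)=0$, and as $y\downarrow0$,
\[
\frac{(\mathsf P_y*\chi)(\xi)}y\ \uparrow\ \frac1\pi\int\frac{\chi(\omega)}{(\xi-\omega)^2}\,d\omega\ \ge\ \frac1{\pi(|\xi-\pi|+\sigma)^2}.
\]
Monotone convergence gives \eqref{bode}. \qed

\subsection{Proof of Lemma~\ref{lem:synth}}

\emph{The minimum-phase factor.} For $\operatorname{Im}z<0$ let
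\[
\Psi(z)=\frac\jmath\pi\int_\R v(\xi)\Big(\frac1{\xi-z}-\frac1\xi\Big)d\xi .
\]
Then $\operatorname{Re}\Psi(\omega-\jmath y)=(\mathsf P_y*v)(\omega)\ge0$, so $e^{-B\Psi}$ is analytic and bounded by one. Since $v$ has bounded derivatives, the first derivatives of $\mathsf P_y*v$ converge uniformly as $y\to0$. By the Cauchy--Riemann equations, $\Psi$ has $C^1$ boundary values $v+\jmath\psi$, where $\psi$ is odd and
\[
\psi'(\omega)=\frac1\pi\int_0^\infty\frac{v(\omega+s)+v(\omega-s)-2v(\omega)}{s^2}\,ds .
\]
In particular, $\Psi'$ is bounded on $\R$. Near $[-\pi,\pi]$ we have $\psi'(\omega)=\frac1\pi\int v(\xi)(\xi-\omega)^{-2}d\xi$, which is smooth, even and convex. Hence $\psi'\le D(v)<D$ on $[-\pi,\pi]$.

\emph{The equalizer.} Choose a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-\pi,\pi]$. Take its support so small that $v=0$ and $D-\psi'\ge c_0>0$ on a neighborhood of it. Define a real Schwartz function $a_0$ by
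\[
\wh a_0(\omega)=\chi(\omega)e^{-\jmath B(D\omega-\psi(\omega))} .
\]
The phase in the inversion integral for $a_0(t)$ is $\omega t-B(D\omega-\psi(\omega))$. For $t\le0$, its derivative has modulus at least $|t|+c_0B$, while its second and third derivatives are $O(B)$. Two integrations by parts give $|a_0(t)|\le C(|t|+B)^{-2}$ for $t\le0$. Therefore
\[
\epsilon_B\DE\int_{-\infty}^0|a_0(t)|\,dt\le C/B .
\]
Put $a=a_0\mathbf 1_{[0,\infty)}/(1+\epsilon_B)$. Then $|\wh a|\le1$ and $|\wh a-\wh a_0|\le2\epsilon_B$. By Plancherel's theorem,
\[
\|\wh a\|_2\le\|\wh a_0\|_2\le C,\qquad \|\wh a{}'\|_2\le\|\wh a_0'\|_2\le CB .
\]

\emph{The prefilter.} Define $\wh\phi=\wh a\,e^{-B\Psi}$. This is the product of an $H^2$ function and a bounded analytic function in the lower half-plane, so $\phi$ is causal \cite{PW34}. It is real by symmetry, and $|\wh\phi|\le1$. On the passband, $\wh a_0e^{-B\Psi}=e^{-\jmath\omega DB}$, so the error in \eqref{pre} is at most $2\epsilon_B$.

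Finally, the Cauchy--Schwarz inequality with weight $1+t^2$ gives $\|\phi_G\|_1\le\|G\wh\phi\|_2+\|(G\wh\phi)'\|_2$. The product rule and the bounds above yield \eqref{L1}. The case $G=1$ shows that $\phi\in L_1$, with $\|\phi\|_1\le CB$. \qed

\subsection{Proof of Proposition~\ref{prp:notch}}

\emph{The notches.} For $d\ge2$, the product of $|1-\zeta|$ over the primitive $d$th roots of unity is a positive integer. So one of these roots is $\zeta_d=e^{\jmath\theta_d}$ with $\pi/3\le\theta_d\le\pi$. Let $m=\lceil B^2\rceil$ and define
\[
\mathcal N(z)=\sum_{j\ge0}\nu_jz^j\DE\prod_{d=2}^{2m^2}
\frac{1-\zeta_dz}{1+m^{-3}-\zeta_dz}\cdot\frac{1-\bar\zeta_dz}{1+m^{-3}-\bar\zeta_dz}.
\]
The coefficients $\nu_j$ are real. For $|z|\le1$, each of the fewer than $4m^2$ factors has the form $w/(w+m^{-3})$ with $\operatorname{Re}w\ge0$. It has modulus at most one, and its derivative has modulus at most $m^3$. Thus $|\mathcal N|\le1$ and $|\mathcal N'|\le4m^5$. Parseval's identity and Cauchy--Schwarz give $\|\nu\|_1\le Cm^5$.

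Since $T<1/3$, each $|w|$ is bounded below by a constant when $z=e^{-\jmath\omega T}$ and $|\omega|\le\pi$. Hence $\mathcal N=1+O(1/m)$ there. The new filter has response $\mathcal N(e^{-\jmath\omega T})\wh\phi(\omega)$, so it satisfies \eqref{pre} with the same delay for large $B$.

\emph{Ambiguities are periodic.} Suppose that two inputs in $\F$ have the same modulo samples after the new filter. If $\gamma^{(1)},\gamma^{(2)}$ denote their samples after $\phi$, then
\[
\nu*(\gamma^{(1)}-\gamma^{(2)})=2\lambda n
\]
for an integer sequence $n$. We must show that $n$ is constant. From $\|\phi\|_1\le CB$ and from \eqref{pred} with zero noise, we have for large $B$
\[
\|n\|_\infty\le e^B,\qquad \|p*n\|_\infty\le e^{-\kappa B/2}.
\]
Consider the matrix $(n_{k+j})$ with rows $k\in\Z$ and columns $j=0,\dots,m-1$. Since $p_0=1$, unitriangular column operations replace each column $j\ge K$ by $((p*n)_{k+j})_k$. By Hadamard's inequality, every $m\times m$ minor has modulus at most
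\[
m^{m/2}\,e^{BK}\,e^{-\kappa B(m-K)/2}.
\]
This is less than one for large $B$, because $K\le CB$ and $m=\lceil B^2\rceil$. The minors are integers, so they all vanish. Thus $n$ satisfies a nontrivial linear recurrence of order less than $m$. It takes finitely many values, and the recurrence determines it in both directions from any $m$ consecutive terms. Hence $n$ is periodic.

\emph{Periodic ambiguities are constant.} Write $n_k=\sum_\zeta c_\zeta\zeta^k$, a finite sum over roots of unity, where $c_\zeta$ is the mean of $n_k\zeta^{-k}$ over a period. Every $\zeta$ with $c_\zeta\ne0$ is a characteristic root of the recurrence, so there are fewer than $m$ of them. As $n$ is integer-valued, they form a set that is closed under Galois conjugation.

If $n$ is not constant, this set contains all primitive $d$th roots of unity for some $d\ge2$. There are at least $\sqrt{d/2}$ such roots, so $d\le2m^2$. Consequently, $\mathcal N(z)$ is $1-\zeta_dz$ times a series with summable coefficients, and $n_k=x_k-\zeta_dx_{k-1}$ for a bounded complex sequence $x$. The partial sums of $n_k\zeta_d^{-k}$ then telescope and remain bounded. This gives $c_{\zeta_d}=0$, a contradiction. \qed

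\subsection{Proof of Proposition~\ref{prp:fd}}

Apply the hypothesis to longer and longer truncations of a sinusoid of amplitude $\beta$ and arbitrary phase. This gives $|2\sin(\omega T/2)|^N|\wh\phi(\omega)|\le1/\rho$ for all $\omega$.

Put $\rho'=(1-\delta)\rho$. We may assume that $\rho'>1$, since \eqref{bode} already gives $\tau\ge-C$. Define $x\in(0,\pi/6)$ by $\log\rho'=-N\log(2\sin x)$. The inequality at $\omega=\pi$ shows that $2x\ge\pi T$. For every $M$ we also have
\[
u_M(\theta)\ge N\log\frac{\sin(\theta/2)}{\sin x},\qquad 2x\le\theta\le\pi .
\]
By the convexity of $1/\sin^2$, the function $V(\theta)=1/(2\sin^2(\theta/2))$ satisfies $V\le W$. Inserting it into \eqref{folded} and integrating by parts, we get
\[
\frac\tau T+C\ \ge\ \frac{(1-\epsilon)N}{\pi}\int_x^{\pi/2}\cot^2t\,dt
=\frac{(1-\epsilon)N}\pi\Big(\cot x+x-\frac\pi2\Big).
\]
The function $\cot x+x-\pi/2+3.6\log(2\sin x)$ has derivative $(3.6-\cot x)\cot x$. Its minimum on $(0,\pi/2)$ is therefore attained at $\cot x=3.6$ and equals
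\[
3.6-\arctan3.6+3.6\log\frac2{\sqrt{13.96}}=0.050\ldots>0 .
\]
Hence $\tau/T+C\ge(1-\epsilon)(3.6/\pi)\log\rho'$. Since $3.6/\pi>1.145$, a small fixed $\epsilon$ completes the proof. \qed

\end{document}
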